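# Detecting Cascades from Weak Signatures on Every Graph after Logarithmically Many Infections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each node of a known network raises flags at a known Poisson rate, and an SI epidemic adds one flag at every node it reaches. We show that, for a fixed ratio of flag rate to spreading rate, early detection needs no assumption on the topology. One algorithm works on every finite graph, with error probabilities exponentially small in the number of infected nodes. On $n$ nodes, it detects an epidemic with unknown source and unknown start time $s$ before $O(\log(n(1+s)/\delta))$ nodes are infected, with both errors at most $\delta$. This order cannot be improved on connected graphs of bounded degree. The constants are independent of the graph and its degrees, but grow very rapidly with the noise level.

**Index Terms**—Epidemic detection, hypothesis testing, first passage percolation

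## 1 Introduction

Well-designed malware leaves almost no evidence on any one machine. It must still travel along the links of a network, however, and this ties together the faint marks it leaves on different machines. Meirom, Caramanis, Mannor, Orda and Shakkottai [1] isolated this effect in a model where infection adds a single flag to a node's Poisson stream of harmless flags.

Their main theorem is conditional. It gives stretched-exponential error bounds when one can choose, in advance, short time windows that catch many infection times. Such windows must then be found for each topology. The resulting guarantees allow polylogarithmically many infections on grids, a vanishing fraction of the nodes on Erdős–Rényi graphs, and, with a second algorithm, $O(\sqrt n)$ infections on an extended star.

Can any topology hide an epidemic beyond logarithmic size? We prove that none can, as long as the ratio of flag rate to spreading rate is fixed. The edge rates may even be unequal and unknown, provided they lie in a known fixed range. Our results are as follows.

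- On every graph, both errors decay as $e^{-cK}$ at any fixed time by which $K$ nodes are infected (Theorem 3). This removes the window conditions of [1] and makes the error exponent linear.
- With known source and start time, $O(\log(D/\delta))$ infections suffice for errors $\delta$, where $D$ is the maximum degree (Theorem 4).
- With unknown source and start time $s$, $O(\log(n(1+s)/\delta))$ infections suffice, and false positives are controlled over an infinite horizon (Theorem 5).
- The last order is necessary on every connected graph of bounded degree. When the noise ratio is at least 17, the $\log D$ term is necessary on some trees (Theorem 7).

Our constants are iterated exponentials in the noise ratio. The results determine the order of growth, and we make no claim of practicality.

## 2 Prior and Related Work

To our knowledge, the bounds of [1] are the best available for this model. Other work detects an epidemic or an anomalous cluster from a noisy snapshot [2], [3], or from measurements whose law stays changed after infection [4], [5]. The closest of these is by Sridhar, Routtenberg and Poor [5]. They locate an SI cascade after polylogarithmically many infections, assuming bounded degrees and comparable neighborhood growth. There an infected node keeps supplying evidence, whereas here it supplies evidence once. A separate line of work infers features of an unknown graph from exact infection times [6], [7].

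We use several known ideas. Counting points in tilted strips at many scales is due to Arias-Castro, Donoho and Huo [8]. That a curve of finite length is nearly straight at most scales is the principle behind Jones's theorem [9]. We order the nodes as in Sekanina's theorem [10]; a related ordering transfers total variation from a graph to a line in [11]. One concentration bound uses the entropy method for self-bounding functions [12]. The lower bounds use the second moment of the likelihood ratio, as in the detection of hidden paths [13].

## 3 The Model and the Problem

Let $G=(V,E)$ be a finite simple graph with $n\ge2$ nodes and maximum degree $D\ge 1$.

**Definition 1.** Under *normal behavior*, the nodes raise flags according to independent Poisson processes of rate $\mu$.

**Definition 2.** In an *epidemic*, every edge $e$ has an independent exponential clock $\omega_e$ of rate $\lambda_e\in[\lambda,\kappa\lambda]$. The clock starts when one endpoint is infected. On expiry it infects the other endpoint, if that node is still healthy. Each node raises one extra flag when it is infected. Normal flags continue independently, and the two kinds look alike.

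The model of [1] is the case $\kappa=1$. The observer knows $G,\mu,\lambda,\kappa$, but not the individual rates. We measure time so that $\lambda=1$, and write $\rho=\mu/\lambda$ for the flag rate. For the upper bounds we may assume $\rho\ge1$, since the observer can add artificial flags.

*The Testing Problem.* Under $\mathbb P_0$ behavior is normal. Under $\mathbb P_1$ an epidemic starts at a given node $o$ at time $0$. Only flags at positive times are used. We may take $G$ connected by restricting to the component of $o$.

Let $\tau_v$ be the infection time of $v$. Put $A(t)=\{v:\tau_v\le t\}$ and $N(t)=|A(t)|$, so that $N(t)=0$ for $t<0$. Let $T_K$ be the time at which $N$ reaches $K$.

*The Monitoring Problem.* Here the source and the start time are unknown. In both problems, a detection rule raises an alarm at a stopping time of the flags.

## 4 Algorithm and Main Theorem

*Intuition: Slow Growth.* Suppose the infected set has recently grown at a bounded exponential rate. Along a suitable ordering of the nodes, the infection times form a curve of bounded average slope. At some scale most of this curve is nearly straight, so its flags lie in thin strips. The strips contain enough excess flags to pay for searching for them.

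*Intuition: Fast Growth.* Suppose instead that the infected set has just multiplied within a very short time. Then one of two things typically happens. Many nodes had many infected neighbors when they were infected, and the whole cascade stands out. Or a small subtree of the cascade infected far more nodes than it contains, and it pays to guess that subtree and count flags next to it. The main work is to prove that, on any graph, it is exponentially unlikely that neither happens.

*Scores.* For a region $R\subset V\times(0,\infty)$, let $|R|$ be its total length and $F(R)$ its number of flags. Define
$$\mathcal L_\vartheta(R)=(1+\vartheta)^{F(R)}e^{-\vartheta\rho|R|}.$$

A *trace* $U$ consists of the point $(o,0)$ and some flags, all at distinct nodes, such that each of these flags has an earlier point of $U$ at a neighboring node. Let $h_U(w,s)$ count the points of $U$ before time $s$ at neighbors of $w$. We set $h_U(w,s)=0$ if $U$ has a point at $w$ before $s$. Let
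$$R_t(U)=\{(w,s):s\le t,\ h_U(w,s)\ge1\}\setminus U.$$
With $\theta=1/(112\rho)$, and with sums over the traces observed by time $t$, put
$$Z^{(1)}_t=\sum_U\ \prod_{x\in U\setminus\{(o,0)\}}\frac{h_U(x)}{\rho}\ \cdot\ \exp\Big(-\int_0^t\sum_w h_U(w,s)\,ds\Big),$$
$$Z^{(2)}_t=\sum_U\theta^{2(|U|-1)}\,e^{-\theta^2\rho|R_t(U)|}\,\mathcal L_\theta(R_t(U)).$$
The third score, $Z^{(3)}_t$, is a weighted sum of products of strip scores. It is defined in (8), Section 7.3.

> **Algorithm 1. FlagTracer**
>
> **Input:** candidate source $o$, level $\alpha\in(0,1)$, the stream of flags.
>
> Maintain $Z_t=(Z_t^{(1)}+Z_t^{(2)}+Z_t^{(3)})/3$.
>
> **Return** EPIDEMIC at time $\sigma_\alpha=\inf\{t:Z_t\ge1/\alpha\}$.

All constants in the next three theorems are positive and depend only on $\rho$ and $\kappa$.

**Theorem 3.** *There are constants $c,C$ such that the following holds for every graph, source and level $\alpha$.*

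- *False Positives.* $\mathbb P_0(\sigma_\alpha<\infty)\le\alpha$.
- *False Negatives. For every $T\ge0$ and $K\ge c^{-1}\log(1/\alpha)$,*
$$\mathbb P_1\big(N(T)\ge K,\ \sigma_\alpha>T\big)\le Ce^{-cK}.$$

To compare, Theorem 3 of [1] requires a node set $\mathcal S$ with windows of mean length $O(|\mathcal S|^{1-\alpha_0})$ that catch $|\mathcal S|^{1-\eta}$ infections with probability $1-\xi$, where $\alpha_0>2\eta$. Its errors are
$$\exp\big(-|\mathcal S|^{(\alpha_0-2\eta)/(2-\alpha_0)}/3\big),$$
plus $\xi$ for false negatives (see Lemma 12 there). Take $T$ to be the end of the last window and $K=|\mathcal S|^{1-\eta}$. Our errors are then $e^{-cK}$ and $\xi+Ce^{-cK}$. The power of $|\mathcal S|$ is strictly larger whenever $\alpha_0<1$, as it is for the grids and random graphs of [1]. Our theorem also applies when no such windows exist.

An epidemic may grow explosively between two fixed times. The next theorem controls its size at the alarm itself.

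**Theorem 4.** *There are constants $c',C'$ such that, for every graph, source, level $\alpha$ and integer $K\ge\max\{2,\log(1/\alpha)/c'\}$,*
$$\mathbb P_1\big(T_K<\infty,\ \sigma_\alpha\ge T_K\big)\le C'De^{-c'K}.$$

For monitoring, start a copy of FlagTracer at every flag $(v,s)$, with source $v$, time origin $s$ and level $\alpha_s=\delta/(\rho n(1+s)^2)$. Raise the alarm when any copy does.

**Theorem 5.** *There is a constant $C''$ such that the following holds on every graph, for $0<\delta\le1/2$. Under normal behavior, the probability of ever raising an alarm is at most $\delta$. If an epidemic starts at any node at any time $s\ge 0$, the probability that it infects $C''\log(n(1+s)/\delta)$ nodes before the alarm is at most $\delta$.*

## 5 Grids, Erdős–Rényi Graphs and Hubs

The topologies of [1] no longer need separate arguments.

**Corollary 6.** *Fix $\rho$ and $\kappa$. On any graph, an epidemic starting within time $n^{O(1)}$ infects $O(\log n)$ nodes before the alarm, with both error probabilities at most $1/n$.*

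For grids, this replaces the polylogarithmic bound of [1, Corollary 6] by the optimal order. For Erdős–Rényi graphs, it replaces the vanishing fraction of [1, Corollary 8], and it holds for every realization at every edge density. For the extended star, it replaces $O(\sqrt n)$. It applies equally to power-law and dense graphs.

## 6 Lower Bounds

**Theorem 7.** *Let all edge rates equal $1$. Consider any rule whose probability of ever raising an alarm under normal behavior is at most $\delta$. Let $\pi_K$ be its probability of raising an alarm by the time of the $K$th infection. Put $\chi=eD(1+1/\rho)$.*

*(a) Let $G$ be connected, with $n\ge K$. If the source is uniform on $V$ and the start time is independently uniform on $[0,H]$, then*
$$\pi_K\le\delta+\sqrt{\delta K\chi^K/(nH)}.$$
*If both are known, then $\pi_K\le\sqrt{\delta\chi^K}$.*

*(b) If $\rho\ge17$, then for every $K$ there is a rooted tree with $D\le3\rho\,64^K$ on which $\pi_K\le3\sqrt\delta+0.1$, even when the epidemic is known to start at the root at time $0$.*

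By (a), a monitoring rule with $\delta\le1/4$ and $\pi_K\ge3/4$ needs
$$K\ge\frac{\log(nH/(4\delta))}{\log(2\chi)}.$$
This matches Theorem 5 on every connected graph of bounded degree. For $\rho\ge17$ and small $\delta$, the known-source bounds show that the order $\log(D/\delta)$ given by Theorem 4 is optimal in the worst case over graphs of maximum degree at most $D$.

## 7 Proof Details

### 7.1 Constants and Basic Estimates

Set
$$S=32\theta^{-1}\log(1/\theta),\qquad Q=e^{256S},\qquad p=1/(\kappa Q).$$
Choose an integer $\ell\ge12$ so large that $B=400S\ell$ and $L=B/p$ satisfy
$$\exp\big(p\ell/(1344S)\big)\ge L^3. \tag{1}$$
Then set
$$\gamma=\frac{(S+1)^{-\ell}}{400\ell^2},\qquad h_0=\big\lceil(e^{10}\rho)^{1/\gamma}\big\rceil,\qquad r_0=\frac1{\lceil h_0/\gamma\rceil},\qquad \Gamma=\gamma^{-1/r_0}.$$
Throughout, $y\ge4$ is a parameter that will be taken proportional to $K$. We write $\bar{\mathbb E}$ for expectation under $\mathbb P_1$ given all the clocks.

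**Lemma 8.** *If a region $R$ is determined by the clocks and contains at least $I$ epidemic flags, then for $0<\vartheta\le1$,*
$$\bar{\mathbb E}\,\mathcal L_\vartheta(R)^{-1}\le\exp(-\vartheta I/2+\vartheta^2\rho|R|).$$

**Proof.** The number of normal flags in $R$ is Poisson with mean $\rho|R|$. So the expectation is at most $(1+\vartheta)^{-I}\exp(\vartheta^2\rho|R|/(1+\vartheta))$. □

The *parent* of a node is the node that infected it. A *subtree* is a set of infected nodes that contains $o$ and is closed under taking parents. We identify it with the trace formed by its epidemic flags. For a subtree $U\subset A(t)$, let $Y_t(U)$ count the nodes of $A(t)$ whose parent is in $U$. Its *exposure* is
$$X_t(U)=\sum_{v\in U}\sum_{w\sim v}(\min(\tau_w,t)-\tau_v)_+ .$$

Call $w$ a *light neighbor* of $v$ if $v$ is among the first $h_0$ neighbors of $w$ to be infected. Let $d_v$ be the number of light neighbors of $v$. These neighbors are determined at time $\tau_v$, and each node is a light neighbor of at most $h_0$ nodes.

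The infection of $w$ by $v$ is *quick* if $w$ is a light neighbor of $v$ and $\tau_w-\tau_v\le p/d_v$. Let $q(U)$ count the nodes of $U$ whose infection was quick.

**Lemma 9.** *With probability at least $1-e^{1-y}$, all times $t$ and all subtrees $U\subset A(t)$ satisfy*
$$X_t(U)\le6Y_t(U)+2y,\qquad q(U)\log Q\le3Y_t(U)+y. \tag{2}$$

**Proof.** Let $\eta_s(U)$ be the total rate at time $s$ of quick infections by nodes of $U$. Then $\int_0^t\eta_s(U)\,ds\le\kappa p|U|=|U|/Q$. Consider
$$\mathcal M_t=\sum_{U\subset A(t)}4^{-Y_t(U)}Q^{q(U)}\exp\Big(\tfrac12X_t(U)-Q\int_0^t\eta_s(U)\,ds\Big),$$
where the sum is over subtrees.

When a node of $U$ infects $w$, the term of $U$ is replaced by the terms of $U$ and $U\cup\{w\}$. Together they equal the old term times $1/2$, or times $(1+Q)/4$ if the infection is quick. Since all edge rates are at least $1$, infections by $U$ occur at a rate $\varrho\ge\frac{d}{dt}X_t(U)$. The relative drift contributed by $U$ is therefore at most
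$$\tfrac12\varrho-Q\eta_t(U)-\tfrac12\varrho+\tfrac{Q-1}4\eta_t(U)\le0 .$$
Thus $\mathcal M$ is a nonnegative supermartingale with $\mathcal M_0=1$. It stays below $e^{y-1}$ with probability at least $1-e^{1-y}$.

On that event, since $|U|\le Y_t(U)+1$,
$$\tfrac12X_t(U)+q(U)\log Q\le Y_t(U)\log4+|U|+y-1\le3Y_t(U)+y.\qquad\square$$

### 7.2 Fast Growth

Fix a deterministic time $T$, and put $r_i=r_0L^{-i}$ and $t_i=T-r_i$ for $i\ge0$. The next lemma says that an epidemic cannot keep reaching nodes of large degree only at the last moment. If many short paths reach such nodes, a fixed fraction as many reach them with time to spare.

For $t_i\ge0$, an *$i$-bundle* is a family of paths with the following properties.

1. Each path starts in $A(t_i)$, then stays outside $A(t_i)$, and has between $1$ and $\ell$ edges.
2. The paths are node-disjoint outside $A(t_i)$.
3. The last node of each path can be assigned at least $B/r_{i+1}$ of its neighbors, in such a way that no node is assigned more than $h_0$ times.

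The paths of a bundle are edge-disjoint, and a subfamily of a bundle is a bundle. The *length* of a path is the sum of the times remaining on its clocks at time $t_i$.

Let $\Phi_i$ be the largest size of an $i$-bundle whose paths have length at most $t_{i+3}-t_i$. Define $\Psi_i$ in the same way with $t_{i+1}-t_i$. Set both to zero if $t_i<0$. They also vanish once $B/r_{i+1}>D$.

**Lemma 10.** *With probability at least $1-3e^{-y}$,*
$$\sum_i\Phi_i\le8\sum_i\Psi_i+48\ell y. \tag{3}$$

**Proof.** Let $\mathcal G_t$ record the epidemic up to time $t$ and the values of all clocks that have expired by then, including clocks between two infected nodes. All clocks on a path of length at most $s$ expire by time $t_i+s$. Hence $\Phi_i$ and $\Psi_i$ are $\mathcal G_{t_{i+3}}$-measurable.

Condition on $\mathcal G_{t_i}$. The remaining clock times on edges not contained in $A(t_i)$ are independent exponentials with their original rates.

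*Means.* Let $\beta=(t_{i+1}-t_i)/(t_{i+3}-t_i)\ge1-1/L$. Independently for each edge, keep its remaining time with probability $\beta$, and otherwise add an independent exponential of rate $\beta\lambda_e$. The result is exponential of rate $\beta\lambda_e$, so multiplying it by $\beta$ restores the original law.

A path in a bundle attaining $\Phi_i$ has all its times kept with probability at least $1-\ell/L\ge1/2$. Its rescaled length is then at most $t_{i+1}-t_i$. Therefore $\mathbb E\Psi_i\ge\mathbb E\Phi_i/2$.

*Fluctuations.* We use the modified logarithmic Sobolev inequality [12, Theorem 6.6]. Let $f$ be a bounded function of independent variables, and let each $f_e$ be a bounded function that does not depend on variable $e$. Put $\psi(\zeta)=\log\mathbb Ee^{\zeta f}$ and $\phi(x)=e^x-x-1$. Then, for real $\zeta$,
$$\zeta\psi'(\zeta)-\psi(\zeta)\le e^{-\psi(\zeta)}\sum_e\mathbb E\big[e^{\zeta f}\phi(-\zeta(f-f_e))\big].$$

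Take $f=\Phi_i$ or $f=\Psi_i$, and let $f_e$ be the same maximum over bundles avoiding $e$. Then $f-f_e\in\{0,1\}$, and it vanishes off a fixed optimal bundle. So $\sum_e(f-f_e)\le\ell f$. As $\phi(x)\le x^2$ for $|x|\le1$, we get $(\psi/\zeta)'\le\ell\psi'$ for $0<|\zeta|\le1$. Integrating between $0$ and $\zeta$ gives
$$\psi(\zeta)\le\frac{\zeta\,\mathbb Ef}{1-\ell\zeta},\qquad -1\le\zeta<1/\ell .$$
In particular,
$$\mathbb Ee^{\Phi_i/(8\ell)}\le e^{\mathbb E\Phi_i/(7\ell)},\qquad \mathbb Ee^{-\Psi_i/\ell}\le e^{-\mathbb E\Phi_i/(4\ell)}.$$
By Cauchy–Schwarz,
$$\mathbb E\big[e^{(\Phi_i-8\Psi_i)/(16\ell)}\mid\mathcal G_{t_i}\big]\le1 .$$

By the measurability noted above, these bounds multiply along each residue class of $i$ modulo $3$. Markov's inequality for the three classes proves (3). □

**Proposition 11.** *Let $k=N(T)$. Suppose that (2) and (3) hold, that $\gamma k\ge y$, and that $N(T-r_0)\le\gamma k$. Then $\bar{\mathbb E}[1/Z_T^{(j)}]\le e^{-2y}$ for $j=1$ or $j=2$.*

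**Proof.** Call the nodes of $A(T-r_0)$ *old*. Call a node of $A(T)$ *heavy* if it had more than $h_0$ infected neighbors when it was infected.

*Case 1: at least $\gamma k$ nodes are heavy.* By (2), $X_T(A(T))\le8k$. So the term of $A(T)$ in $Z^{(1)}_T$ is at least
$$h_0^{\gamma k}\rho^{-k}e^{-8k}\ge e^{2k}\ge e^{2y}.$$

*Case 2: some subtree $U'\subset A(T)$ has $Y_T(U')>S(|U'|+2\gamma k)$.* Add the old nodes to $U'$. This gives a subtree $U$ with $Y:=Y_T(U)\ge S(|U|+\gamma k)$.

The points $(w,s)\in R_T(U)$ with $s\le\tau_w$ have total length at most $X_T(U)$. At every other point of $R_T(U)$, the node $w$ lies in $A(T)\setminus U$, so it is not old and $s>T-r_0$. Hence
$$|R_T(U)|\le6Y+2y+r_0k\le7Y .$$
The region contains at least $Y-|U|+1\ge Y/2$ epidemic flags. Keeping only the term of $U$ and applying Lemma 8,
$$\bar{\mathbb E}[1/Z^{(2)}_T]\le\exp\big(2|U|\log(1/\theta)-\theta Y/4+14\theta^2\rho Y\big)\le e^{-\theta Y/16}\le e^{-2y}.$$

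It remains to show that one of these cases occurs. Suppose instead that fewer than $\gamma k$ nodes are heavy and that
$$Y_T(U)\le S(|U|+2\gamma k)\quad\text{for every subtree }U\subset A(T). \tag{4}$$

*Step 1: there are many long paths.* In the infection tree on $A(T)$, join each non-leaf to one child of maximal height. This partitions the tree into descending paths. Let $W$ consist of $o$ and all of these paths that have at least $\ell$ nodes, and put $a=|W|$. Every node of height at least $\ell-1$ lies in $W$. Hence $W$ is a subtree, and every node is within $\ell$ generations of it.

By (4), adding all children to a subtree $U$ multiplies $|U|+2\gamma k$ by at most $S+1$. Thus $k\le(S+1)^\ell(a+2\gamma k)$, and the choice of $\gamma$ gives
$$y\le\gamma k\le a/(384\ell^2). \tag{5}$$
In particular $a>1$, so $o$ itself lies on a long path. From the long paths, cut at least $a/(2\ell)$ disjoint *segments* of $\ell$ nodes each.

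*Step 2: many segments are regular.* By (4) and (5), $Y_T(W)\le1.01Sa$. So (2) gives $q(W)\le a/64$. Moreover,
$$\sum_{v\in W\text{ not old}}d_v(T-\tau_v)\le X_T(W)+h_0kr_0\le7Sa .$$
Indeed, a light neighbor of $v$ outside $A(T)$ contributes $T-\tau_v$ to the exposure, and at most $h_0k$ pairs have their light neighbor in $A(T)$.

Call a node *large* if it is not old and $d_v(T-\tau_v)>448S$. At most $a/64$ nodes of $W$ are large.

Discard each segment that contains an old or heavy node, at least $\ell/4$ quick infections, or at least $\ell/4$ large nodes. This removes at most $2\gamma k+a/(8\ell)$ segments, so at least $a/(4\ell)$ remain.

*Step 3: the remaining segments form bundles.* A remaining segment has no heavy node, so each of its edges leads to a light neighbor. More than $\ell/2-1\ge\ell/3+1$ of its edges $v\to w$ are not quick and start at a node that is not large. Such an edge has $\tau_w-\tau_v>p/d_v$, and consequently
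$$T-\tau_w\le\Big(1-\frac p{448S}\Big)(T-\tau_v),\qquad d_v>\frac p{T-\tau_v}. \tag{6}$$

Let $u$ be the first node of the segment, and let $v$ be the start of its last such edge. By (6) and (1),
$$r_0>T-\tau_u\ge L^3(T-\tau_v)>0 .$$
Choose $i\ge0$ with $r_{i+3}\le T-\tau_v<r_{i+2}$. Then
$$0\le\tau_u\le t_i<\tau_v\le t_{i+3},\qquad d_v>p/r_{i+2}=B/r_{i+1}.$$

Take the part of the segment from its last node in $A(t_i)$ to $v$, and assign to $v$ its light neighbors. This path has length $\tau_v-t_i$. The paths obtained for the same $i$ form an $i$-bundle. Hence $\sum_i\Phi_i\ge a/(4\ell)$. By (3) and (5),
$$\Psi:=\sum_i\Psi_i\ge a/(64\ell).$$

*Step 4: early arrivals contradict (4).* For each $i$, take a bundle attaining $\Psi_i$. Its last nodes are infected during $(t_i,t_{i+1}]$, so there are $\Psi$ distinct last nodes in all. Add them and their ancestors to $W$. The resulting subtree $U$ has $|U|\le a+\ell\Psi\le65\ell\Psi$.

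In the $i$th bundle, at most $h_0k$ assignments are of nodes in $A(T)$. Every other assignment contributes at least $r_{i+1}$ to $X_T(U)$. Therefore
$$X_T(U)\ge\sum_i\big(B\Psi_i-h_0kr_{i+1}\big)\ge B\Psi-\gamma k .$$
On the other hand, (2) and (4) give
$$X_T(U)\le6S(65\ell\Psi+2\gamma k)+2y .$$
Since $y\le\gamma k\le\Psi/6$, the two bounds force $B\le390S\ell+2S+1/2$. This contradicts $B=400S\ell$. □

### 7.3 Slow Growth

Choose $\varepsilon\in(0,1)$ so small that $M=\log(200/\varepsilon)$ satisfies
$$\frac1{2016\rho\varepsilon}\ge2\log(40M/\varepsilon)+2 .$$
Put $b=\lceil6M/\varepsilon\rceil$. Choose an integer $J\ge9M^2/\varepsilon^2$ so large that $m=b^{2J}$ satisfies
$$m\ge\max(5e\Gamma,\,4M+10),\qquad \frac{\varepsilon m}{64}\ge4\log m+2,\qquad \frac{\sqrt m}2\ge13\log m+3 .$$
Let $\Lambda=\lceil4Mm\rceil$. We use the standard count
$$\#\{x\in\mathbb Z^d:\|x\|_1\le r\}\le\big(2e(1+r/d)\big)^d. \tag{7}$$

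*Blocks.* Make a depth-first tour of a fixed spanning tree. List nodes of even depth at their first visit and nodes of odd depth at their last. After the root, every second step of the tour lists one of its endpoints. So consecutive listed nodes are joined by a path within three consecutive steps, and each edge lies on at most four of these paths.

Cut the list into *blocks* of $m$ nodes; the last block may be incomplete. The *excess* of a block $\beta=(x_0,x_1,\dots)$ is
$$\operatorname{ex}(\beta)=\sum_j\big(|\tau_{x_{j+1}}-\tau_{x_j}|-3M\big)_+ .$$
A block is *good* if it is complete and its excess is at most $\varepsilon m$.

*Strips.* Fix a complete block $\beta$ and an integer *anchor* $z$. A *template* has a scale $l\in\{b,b^2,\dots,b^J\}$, which cuts the block into $\nu=m/l$ intervals. It also has integers $\mathsf h_1,\dots,\mathsf h_\nu$ and $\mathsf s_1,\dots,\mathsf s_\nu$ with
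$$|\mathsf h_1|+\sum_I|\mathsf h_{I+1}-\mathsf h_I|+\sum_I|\mathsf s_I|\le12M\nu/\varepsilon .$$
The node in position $j\in\{0,\dots,l-1\}$ of interval $I$ receives the window of half-width $7\varepsilon l$ centered at $z+\varepsilon l\,\mathsf h_I+\varepsilon\,\mathsf s_Ij$.

Let $R_t$ be the union of these windows, restricted to times in $(0,\min(t,z+\Lambda)]$. With $\vartheta_l=1/(168\rho\varepsilon l)$, define
$$\Xi_t(\beta,z)=\frac12+\frac1{2J}\sum_{\text{templates}}(40M/\varepsilon)^{-2\nu}\,\mathcal L_{\vartheta_l}(R_t).$$
By (7), there are at most $(40M/\varepsilon)^{2\nu}$ templates of scale $l$, so $\Xi_0\le1$. For an incomplete block, put $\Xi_t=1$.

**Lemma 12.** *If $\beta$ is good, $z=\lfloor\min_{x\in\beta}\tau_x\rfloor$ and $t\ge z+\Lambda$, then $\bar{\mathbb E}\,\Xi_t(\beta,z)^{-1}\le e^{-\sqrt m}$.*

**Proof.** Let $f(j)=\tau_{x_j}$ for $j<m$, and $f(m)=f(m-1)$. Write the increment vector of $f$ as $g+g'$, where $\|g\|_\infty\le3M$ and $\|g'\|_1\le\varepsilon m$. The total variation of $f$ is at most $(3M+\varepsilon)m$, so $f$ takes values in $[z,z+4Mm]$.

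Let $g^{(i)}$ be $g$ averaged over consecutive intervals of length $b^i$. The differences $g^{(i-1)}-g^{(i)}$, for $1\le i\le J$, are orthogonal. Their squared norms sum to at most $9M^2m$. So some $i$ satisfies
$$\|g^{(i-1)}-g^{(i)}\|_1\le3Mm/\sqrt J\le\varepsilon m .$$

Take $l=b^i$. On an interval $I$ starting at $j_I$, let $\bar g_I$ be the value of $g^{(i)}$. Partial sums of $g-g^{(i-1)}$ vanish at multiples of $l/b$. Hence, for $j\in I$,
$$|f(j)-f(j_I)-\bar g_I(j-j_I)|\le\sum_{j'\in I}\big(|g'_{j'}|+|g^{(i-1)}_{j'}-g^{(i)}_{j'}|\big)+6Ml/b .$$
The sums on the right total at most $2\varepsilon m$ over all intervals. So the right side is at most $5\varepsilon l$ on at least half of the intervals.

Set $\mathsf h_I=\lfloor(f(j_I)-z)/(\varepsilon l)\rfloor$ and $\mathsf s_I=\lfloor\bar g_I/\varepsilon\rfloor$. Each of the three terms in the template constraint is at most $4M\nu/\varepsilon$. Rounding adds at most $2\varepsilon l$ to the error.

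This template therefore catches at least $m/2-1\ge m/3$ epidemic flags, in a region of length at most $14\varepsilon lm$. Since $\nu\ge\sqrt m\ge2J$, Lemma 8 gives
$$\bar{\mathbb E}\,\Xi_t^{-1}\le2J(40M/\varepsilon)^{2\nu}e^{-\nu/(2016\rho\varepsilon)}\le2Je^{-2\nu}\le e^{-\sqrt m}.\qquad\square$$

*Joining Blocks.* Let $G^+$ be $G$ with each block made into a clique. Let $\mathcal P_a$ be the family of node sets $P$ such that:

- $P$ contains $o$ and is connected in $G^+$;
- $P$ has at most $2a$ nodes and meets exactly $a$ blocks;
- the closed neighborhood of $P$ in $G^+$ has at most $10\Gamma ma$ nodes.

Explore such a set from $o$, querying new neighbors of its discovered part in a fixed order. The answers determine $P$. There are at most $10\Gamma ma$ answers, of which at most $2a$ are positive. Hence
$$|\mathcal P_a|\le(5e\Gamma m)^{2a}\le m^{4a}.$$
This count does not involve the degrees of $G$.

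For each $P$, fix a spanning tree of $G^+[P]$. A *labeling* is a map $z:P\to\mathbb Z$ with $z_o=0$ whose absolute differences along this tree sum to at most $m^3a$. By (7), there are at most $m^{8a}$ labelings. The third score is
$$Z^{(3)}_t=\sum_{a\ge1}m^{-13a}\sum_{P\in\mathcal P_a}\ \sum_{\text{labelings }z}\ \prod_{\beta:\,\beta\cap P\ne\emptyset}\Xi_t\Big(\beta,\min_{x\in\beta\cap P}z_x\Big). \tag{8}$$
The two counts show that $Z_0^{(3)}\le1$.

**Lemma 13.** *With probability at least $1-e^{-y}$, for all $a\ge y$ and $P\in\mathcal P_a$, the blocks meeting $P$ have total excess at most $\varepsilon ma/4$.*

**Proof.** Every edge $uv$ satisfies $|\tau_u-\tau_v|\le\omega_{uv}$. So for a fixed $P$, the total excess is at most $4\sum_e(\omega_e-M)_+$, where the sum is over a fixed set of at most $3ma$ edges. Also
$$\mathbb E\,e^{(\omega_e-M)_+/2}\le1+e^{-M}=1+\varepsilon/200 .$$
The failure probability for $P$ is thus at most
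$$\exp(-\varepsilon ma/32+3\varepsilon ma/200)\le e^{-\varepsilon ma/64}.$$
The union bound gives $\sum_{a\ge y}m^{4a}e^{-\varepsilon ma/64}\le\sum_{a\ge y}e^{-2a}\le e^{-y}$. □

**Proposition 14.** *Suppose the events of Lemmas 9 and 13 hold. If $k=N(t)\ge my$ and $N(t+1)\le\Gamma k$, then $\bar{\mathbb E}[1/Z^{(3)}_{t+\Lambda}]\le e^{-2y}$.*

**Proof.** Suppose $A(t)$ meets $a$ blocks, so that $a\ge k/m\ge y$. Let $P$ consist of the first infected node of each of these blocks, together with its parent if it has one. Then $o\in P\subset A(t)$ and $|P|\le2a$, and $P$ is connected in $G^+$.

A neighbor of $A(t)$ that is still healthy at time $t+1$ contributes at least $1$ to $X_{t+1}(A(t+1))$. By (2), the closed neighborhood of $A(t)$ in $G$ therefore has at most $7\Gamma k+2y\le9\Gamma ma$ nodes. Adding the $a$ blocks shows that $P\in\mathcal P_a$.

We check that $z_x=\lfloor\tau_x\rfloor$ is a labeling. Along the chosen spanning tree of $P$:

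- Edges of $G$ contribute time differences totaling at most $X_t(A(t))\le8k\le8ma$.
- Every other edge lies within a block, and each block contains fewer than $m$ of them. By Lemma 13, they contribute at most $m(3Mma+\varepsilon ma/4)\le4Mm^2a$.
- Rounding contributes at most $2a$.

The total is at most $m^3a$, as required.

By Lemma 13, at least $3a/4-1\ge a/2$ of the blocks are good. Their anchors are those of Lemma 12, and are at most $t$. Every block has $\Xi\ge1/2$, and the block scores are independent given the clocks. Keeping only the term of $(P,z)$ in (8),
$$\bar{\mathbb E}[1/Z^{(3)}_{t+\Lambda}]\le m^{13a}2^ae^{-a\sqrt m/2}\le e^{-2a}\le e^{-2y}.\qquad\square$$

### 7.4 The Main Theorems

**Proof of Theorem 3.** *False positives.* Consider a flag $x$ with $h_U(x)\ge1$. In $Z^{(1)}$ it creates a new term equal to $h_U(x)/\rho$ times the term of $U$. In $Z^{(2)}$ it multiplies the term of $U$ by $1+\theta$, and creates a new term equal to $\theta^2$ times the old one. Flags arrive at rate $\rho$ under $\mathbb P_0$, so in both sums the exponential factors exactly compensate these jumps.

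Each $\Xi_t$ is a martingale, and different blocks use independent flags. Thus $Z$ is a nonnegative local martingale with $Z_0\le1$. Ville's maximal inequality gives $\mathbb P_0(\sup_tZ_t\ge1/\alpha)\le\alpha$.

*False negatives.* Put
$$c=\gamma\Gamma^{-\Lambda}/m,\qquad C=3\Lambda/r_0+7,\qquad y=cK .$$
Since $C\ge e^4$, we may assume $y\ge4$. Assume the events of Lemmas 9 and 13. Assume also the event of Lemma 10 for each of the deterministic times $T-jr_0$, where $0\le j<\Lambda/r_0$. Together these fail with probability at most $(C-3)e^{-y}$.

Suppose $N(T)\ge K$. If some $j<\Lambda/r_0$ satisfies
$$N(T-(j+1)r_0)\le\gamma N(T-jr_0),$$
take the least one. Then $N(T-jr_0)\ge\Gamma^{-\Lambda}K\ge y/\gamma$, and Proposition 11 applies at time $T-jr_0$.

If there is no such $j$, then $t=T-\Lambda$ satisfies $N(t)\ge\Gamma^{-\Lambda}K\ge my$ and $N(t+1)\le\Gamma N(t)$. So Proposition 14 applies.

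In either case, the clocks determine a time $T'\le T$ with $\bar{\mathbb E}[1/Z_{T'}]\le3e^{-2y}$. By Markov's inequality, $Z_{T'}\ge e^y\ge1/\alpha$ except with conditional probability at most $3e^{-y}$. □

**Proof of Theorem 4.** We may assume that the component of $o$ has at least $K$ nodes. Until $T_K$, the total infection rate lies between $1$ and $\kappa DK$. Comparison with sums of independent exponentials gives $\mathbb P_1(T_K>4K)\le e^{-K}$. With $\Delta=1/(25\kappa D)$ and $K'=\lfloor K/2\rfloor\ge K/3$, it also gives
$$\mathbb P_1\big(T_K-T_{\lceil K/2\rceil}\le\Delta\big)\le\frac{(K/25)^{K'}}{K'!}\le e^{-K/3}.$$

Outside these two events, some multiple $T\le4K$ of $\Delta$ satisfies $K/2\le N(T)<K$. Apply Theorem 3 with $K/2$ at each of these at most $100\kappa DK+1$ times. The total failure probability is at most
$$e^{-K}+e^{-K/3}+(100\kappa DK+1)Ce^{-cK/2}.$$
The claim follows with $c'=c/4$. □

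**Proof of Theorem 5.** Each copy uses only the flags after its own start. Under normal behavior, the expected number of copies that raise an alarm is therefore at most $\rho n\int_0^\infty\alpha_s\,ds=\delta$.

In an epidemic, the source's epidemic flag starts a copy with the correct source and time origin. Apply Theorem 4 to that copy, using $D\le n$ and
$$K=\Big\lceil\max\big\{2,\ \log(1/\alpha_s)/c',\ \log(C'n/\delta)/c'\big\}\Big\rceil.\qquad\square$$

### 7.5 Lower Bounds

Let $\mathcal F$ be a finite random set of extra flags, independent of the normal flags, with an absolutely continuous law. Let $f(I)$ be the density of $\mathcal F=I$, and $\jmath(I)$ the density of $I\subset\mathcal F$, with $\jmath(\emptyset)=1$.

By the multivariate Mecke formula [14], adding $\mathcal F$ gives the likelihood ratio $\mathsf L=\sum_I\rho^{-|I|}f(I)$, summed over finite sets of observed flags. A second application of the formula gives
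$$\mathbb E_0\mathsf L^2=\mathbb E\sum_{I\subset\mathcal F}\rho^{-|I|}\jmath(I). \tag{9}$$
By Cauchy–Schwarz, the probability of an alarm when $\mathcal F$ is added is at most
$$\min\Big\{\sqrt{\delta\,\mathbb E_0\mathsf L^2},\ \ \delta+\sqrt{\delta(\mathbb E_0\mathsf L^2-1)}\Big\}. \tag{10}$$

**Proof of Theorem 7(a).** Let $\mathcal F$ be the first $K$ epidemic flags. Later flags cannot affect an alarm raised by the $K$th infection, so (10) bounds $\pi_K$.

For nonempty $I$, we bound $\jmath(I)$ by summing over the possible infection trees. At most $K(eD)^K$ rooted trees with $K$ nodes contain a given node. In each such tree containing the nodes of $I$, choose $|I|-1$ edges whose removal separates those nodes. Given the other clocks, the arrival times along the tree at those nodes are an affine function of the start time and the chosen clocks, with determinant $\pm1$. So each tree contributes at most $1/(nH)$.

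By (9), $\mathbb E_0\mathsf L^2\le1+K\chi^K/(nH)$, which gives the first bound.

If the source and start time are known, omit the source's flag, and choose $|I|$ edges that separate $o$ and the nodes of $I$ from one another. Then $\jmath(I)\le(eD)^K$, so $\mathbb E_0\mathsf L^2\le\chi^K$. □

**Proof of Theorem 7(b).** Take the tree of depth $2K$ in which each node at depth $j<2K$ has $b_j=\lceil20\rho\rceil8^j$ children. Following fastest children gives $\mathbb ET_K\le\sum_j1/b_j$. Hence $\mathbb P_1(T_K>1/\rho)\le0.1$.

Let $\mathcal F$ consist of the non-source flags among the first $K$ infections that occur by time $1/\rho$. By (10), it suffices to show that $\mathbb E_0\mathsf L^2\le9$.

Let $I\subset\mathcal F$, and let $U$ be the smallest subtree containing its nodes. The non-source infection times in $U$ have joint density at most $1$. Integrating out those not specified by $I$ gives $\jmath(I)\le\rho^{-(|U|-1-|I|)}$. By (9),
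$$\mathbb E_0\mathsf L^2\le\mathbb E\sum_{\text{subtrees }U\subset A(T_K)}(2/\rho)^{|U|-1}. \tag{11}$$

Label the children of each node in the order of their clocks. For $u$ at depth $j$, the $i$th spacing of these clocks is $E_{u,i}/(b_j-i+1)$, where the $E_{u,i}$ are independent standard exponentials. Let $u^r$ be the node reached from $u$ by taking the first child $r$ times.

If the $k$th child of $u$ lies in $A(T_K)$, it is infected before $u^{K+1}$. Hence
$$\sum_{i=2}^{k}E_{u,i}\le\sum_{r=1}^K8^{-r}E_{u^r,1}.$$

Fix a labeled subtree $U$ with at most $K$ nodes. Let $k_u$ be the largest label of a child of $u$ in $U$, with $k_u=1$ at leaves. Sum the last inequality over $u\in U$, taking $k=k_u$. The two sides are independent. The coefficients on the right are each at most $1/7$, and they sum to at most $|U|/7$. Chernoff's bound with parameter $3$ gives
$$\mathbb P_1\big(U\subset A(T_K)\big)\le e^{|U|}\prod_{u\in U}4^{-(k_u-1)} .$$

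Put $x=2e/\rho\le1/3$. Let $\Sigma_d$ be the sum of $x^{|U|}\prod_u4^{-(k_u-1)}$ over labeled rooted trees of depth at most $d$. Then $\Sigma_0=x$ and
$$\Sigma_{d+1}\le x\Big(1+\Sigma_d\sum_{k\ge1}\Big(\frac{1+\Sigma_d}4\Big)^{k-1}\Big).$$
By induction, $\Sigma_d\le3x\le1$ for all $d$. So (11) is at most $(\rho/2)\cdot3x=3e<9$. □

## 8 Conclusion

At a fixed noise level, one extra flag per infected node exposes an SI epidemic after logarithmically many infections, whatever the network. Slow growth lines the flags up along thin strips. Fast growth either makes the whole cascade stand out or produces a small subtree with many offspring.

Our dependence on the noise level is very poor, and we have not determined the best dependence that holds uniformly over graphs. We also leave open the cases where the graph is only partly known and where some infections raise no flag.
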